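\documentclass[reqno,10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\cor}{Cor}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Consistency of conditional correlation estimators]
{A short proof of the consistency of conditional correlation estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\k{a}czek, Jelito, Pitera and Wy\l{}oma\'nska (2024) proved that the sample
correlation on an empirical quantile rectangle is a consistent estimator of the
quantile conditional correlation. In this note, we give a simpler proof. We
enclose the random rectangle between two deterministic ones, after which the
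law of large numbers is the only limit theorem needed. The argument gives
almost sure convergence and applies unchanged to the conditional
autocorrelations of ergodic time series. We also give a short proof of the
result that motivates the estimator: two random variables are independent
exactly when all their conditional correlations vanish.
\end{abstract}

\maketitle

\section{Introduction}

Pearson's correlation has two familiar weaknesses: it can vanish for dependent
variables, and it is undefined when the tails are heavy. Both can be addressed
by computing it conditionally on rectangles whose sides are given by marginal
quantiles. \citet{JJP} showed, for absolutely continuous vectors, that these
\emph{quantile conditional correlations} all vanish only under independence,
and \citet{Tar} obtained a version for arbitrary distributions.

The statistical theory was developed by \citet{PJPW}. Their main result on the
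estimator, Theorem~3 therein, states that it is consistent. The difficulty is
that the rectangle is estimated from the same data, so the summands of the
sample moments are dependent. Following a scheme that they trace to
\citet{Sti}, the authors split each moment into a sum over the true rectangle
and a residual. They then bound the residual by counting misclassified
observations and controlling their size through order statistics with random
indices. For consistency results on other quantile-based correlations, see
\citet{FP}.

In this note, we show that no residual needs to be estimated. The integral of a
non-negative function grows with its domain, so it is enough to place the
random rectangle between two fixed ones. The device itself is classical. It is
the bracketing used to prove the Glivenko--Cantelli theorem, see Theorems~19.1
and~19.4 in \citet{vdV}, and the consistency of sample quantiles, see
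Section~2.3 in \citet{Ser}. We borrow the idea but use neither result. Besides
being shorter, the proof replaces convergence in probability with almost sure
convergence and does not require invertible marginal distribution functions.
It also extends the time series result of \citet{PJPW}, Theorem~7 therein, from
independent to ergodic observations. Their two normality theorems, which
concern a known rectangle and follow from the delta method, are not revisited.

Section~\ref{S:prelim} fixes the notation and recalls the characterisation of
independence. Section~\ref{S:est} contains the proof of consistency, and
Section~\ref{S:auto} carries it over to time series. Finally,
Section~\ref{S:dep} gives a short proof of the characterisation, which
\citet{PJPW} quote as their Theorem~1. That section is logically separate from
the two before it.

\section{Preliminaries}\label{S:prelim}

Consider a random vector $(X,Y)$ with law $P$ and continuous marginal
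distribution functions $F_X$ and $F_Y$. For $u\in(0,1)$, put
$Q_X(u):=\min\{x\colon F_X(x)\geq u\}$ and define $Q_Y$ in the same way. By
continuity, $F_X(Q_X(u))=F_Y(Q_Y(u))=u$. Quantile splits $0<p_j<q_j<1$,
$j=1,2$, determine the \emph{quantile set}
\begin{equation}\label{eq:A}
A:=[Q_X(p_1),Q_X(q_1)]\times[Q_Y(p_2),Q_Y(q_2)].
\end{equation}
As in \citet{PJPW}, only splits with $P(A)>0$ are considered. We write
$\cov_A(X,Y)$ and $\cor_A(X,Y)$ for the covariance and the correlation of $X$
and $Y$ given $(X,Y)\in A$. In terms of the integrals $m_f:=\int_A f\,dP$, we
have
\begin{equation}\label{eq:cor}
\cor_A(X,Y)=\frac{m_1m_{xy}-m_xm_y}
{\sqrt{(m_1m_{x^2}-m_x^2)(m_1m_{y^2}-m_y^2)}}.
\end{equation}
The six integrals are finite since $A$ is bounded. The denominator is positive,
since neither $X$ nor $Y$ can be constant on an event of positive probability.

Interest in \eqref{eq:cor} comes from the following result of \citet{JJP} and
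\citet{Tar}, which we prove in Section~\ref{S:dep}.

\begin{theorem}\label{th:indep}
The variables $X$ and $Y$ are independent if and only if $\cor_A(X,Y)=0$ for
every quantile set $A$ with $P(A)>0$.
\end{theorem}

\section{Consistent estimation of conditional correlations}\label{S:est}

Let $(X_i,Y_i)$, $i\geq1$, be independent copies of $(X,Y)$. Denote by $P_n$
the empirical measure of the sample
$(\mathbf X,\mathbf Y):=(X_i,Y_i)_{i=1}^n$, and by $X_{(k)}$ and $Y_{(k)}$ its
marginal order statistics. For large $n$, the set $A$ is estimated by
\[
\hat A:=[X_{([np_1]+1)},X_{([nq_1])}]\times[Y_{([np_2]+1)},Y_{([nq_2])}],
\]
where $[\,\cdot\,]$ stands for the integer part. The estimator
$\widehat\cor_A(\mathbf X,\mathbf Y)$ is the sample correlation of the
observations lying in $\hat A$. In other words, it is given by \eqref{eq:cor}
with $m_f$ replaced by
\[
\hat m_f:=\int_{\hat A}f\,dP_n
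=\frac1n\sum_{i=1}^n f(X_i,Y_i)1_{\hat A}(X_i,Y_i),
\]
and it is set to zero if the denominator vanishes. We can now prove the main
result.

\begin{theorem}\label{th:main}
With probability one,
$\widehat\cor_A(\mathbf X,\mathbf Y)\to\cor_A(X,Y)$ as $n\to\infty$. In
particular, the convergence holds in probability.
\end{theorem}

\begin{proof}
By \eqref{eq:cor}, it suffices to show that $\hat m_f\to m_f$ a.s.\ for each
continuous $f\colon\bR^2\to\bR$. Writing $f=f^+-f^-$, we may assume that
$f\geq0$. For $\eps$ close to zero, of either sign, put
\[
A_\eps:=[Q_X(p_1-\eps),Q_X(q_1+\eps)]\times[Q_Y(p_2-\eps),Q_Y(q_2+\eps)].
\]

Fix a small $\eps>0$. We have $X_{(k)}\leq Q_X(u)$ exactly when at least $k$ of
$X_1,\ldots,X_n$ are at most $Q_X(u)$. By the strong law of large numbers, the
number of such observations is $nu+o(n)$ a.s. Hence, if $k/n\to p$, then a.s.\
$Q_X(p-\eps)<X_{(k)}\leq Q_X(p+\eps)$ for large $n$, and likewise for $Y$.
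Applied to the four sides of $\hat A$, this shows that a.s.
\begin{equation}\label{eq:incl}
A_{-\eps}\subseteq\hat A\subseteq A_\eps\quad\text{for all large }n.
\end{equation}
Integrate $f$ against $P_n$ over these three sets. The outer two are
deterministic and compact, so the strong law gives
\begin{equation}\label{eq:squeeze}
\int_{A_{-\eps}}f\,dP\leq\liminf_{n\to\infty}\hat m_f
\leq\limsup_{n\to\infty}\hat m_f\leq\int_{A_\eps}f\,dP\quad\text{a.s.}
\end{equation}
Finally, $A_{-\eps}\subseteq A\subseteq A_\eps$, and
$A_\eps\setminus A_{-\eps}$ is covered by four strips of probability $2\eps$
each. Thus, as $\eps\downarrow0$ along a sequence, both bounds in
\eqref{eq:squeeze} tend to $m_f$.
\end{proof}

\begin{remark}[Comparison with the original proof]
The argument in \citet{PJPW} bounds the residual by a sum of four rank
discrepancies times a random factor. This factor is built from eight order
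statistics, four of them with random indices, and its convergence is deduced
from the consistency of quantile estimators. The inclusion \eqref{eq:incl}
replaces all of these steps: it shows at once that $\hat A$ is close to $A$ and
that large observations never enter the sums.
\end{remark}

\section{Consistent estimation of the conditional autocorrelation function}
\label{S:auto}

We turn to a strictly stationary time series $\{X_t\}_{t\in\mathbb Z}$ with a
continuous marginal distribution function and quantile function $Q$. Fix an
integer lag $h\geq0$ and a split $0<p<q<1$, and put $A:=[Q(p),Q(q)]^2$. The
conditional autocorrelation and its estimator are
\[
\rho_A(h):=\cor_A(X_0,X_h),\qquad
\hat\rho_A(h):=\widehat\cor_A\big((X_t)_{t=1}^n,(X_{t+h})_{t=1}^n\big).
\]
No new argument is needed in this setting.

\begin{theorem}\label{th:ts}
If $\{X_t\}_{t\in\mathbb Z}$ is ergodic and $\bP[(X_0,X_h)\in A]>0$, then
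$\hat\rho_A(h)\to\rho_A(h)$ a.s.\ as $n\to\infty$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:main} allows ties in the sample, and it uses
independence only through the convergence $\int g\,dP_n\to\int g\,dP$ a.s.\
for fixed bounded Borel functions $g$. For the pairs $(X_t,X_{t+h})$, with $P$
the law of $(X_0,X_h)$, this convergence is Birkhoff's ergodic theorem; see
Theorem~24.1 in \citet{Bil}.
\end{proof}

An i.i.d.\ series is ergodic and satisfies
$\bP[(X_0,X_h)\in A]\geq(q-p)^2>0$, so Theorem~\ref{th:ts} contains Theorem~7
of \citet{PJPW}. That result covers the null hypothesis of their serial
dependence test, while Theorem~\ref{th:ts} also identifies the limit of the
test statistic under ergodic alternatives.

\section{Conditional correlations and dependence detection}\label{S:dep}

It remains to prove Theorem~\ref{th:indep}. \citet{JJP} write the conditional
covariance as a symmetrised fourfold integral involving the copula density and
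differentiate it in each of the four splits. \citet{Tar} avoids densities by
using Radon--Nikodym derivatives and the result of \citet{NRZ} that truncated
means determine a distribution. We keep the symmetrisation of \citet{JJP}, but
express it through an independent copy, as in the classical proof of
Hoeffding's covariance identity; see Lemma~2 in \citet{Leh}. Differentiation
can then be replaced with the uniqueness theorem for measures, Theorem~10.3 in
\citet{Bil}: if two measures are finite and equal on a family of sets that is
closed under intersection and contains a countable cover of the space, then
they agree on the $\sigma$-field generated by that family.

\begin{proof}[Proof of Theorem~\ref{th:indep}]
A product law conditioned on a product set is again a product law, so
independence implies $\cor_A(X,Y)=0$.

For the converse, we may assume that $X$ and $Y$ take values in the open
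intervals $I:=\{0<F_X<1\}$ and $J:=\{0<F_Y<1\}$. Let $(X',Y')$ be an
independent copy of $(X,Y)$ and put
\[
D:=(X-X')(Y-Y').
\]
For a rectangle $R=[a,b]\times[c,d]\subseteq I\times J$, possibly degenerate or
empty, let $G_R$ be the event that both $(X,Y)$ and $(X',Y')$ lie in $R$. If
$P(R)>0$, then $R$ differs by a $P$-null set from the quantile set $A$ with
splits $F_X(a)<F_X(b)$ and $F_Y(c)<F_Y(d)$, and expanding $D$ gives
$\bE[D1_{G_R}]=2P(A)^2\cov_A(X,Y)=0$. If $P(R)=0$, then $G_R$ is null. In both
cases,
\begin{equation}\label{eq:pm}
\bE[D^+1_{G_R}]=\bE[D^-1_{G_R}]<\infty.
\end{equation}
We have $G_R\cap G_{R'}=G_{R\cap R'}$, and countably many of these events cover
the sample space. Hence the measures $D^+d\bP$ and $D^-d\bP$ agree on the
$\sigma$-field $\mathcal G$ generated by the events $G_R$.

The maximum $X\vee X'$ is $\mathcal G$-measurable, since $\{X\vee X'\leq s\}$
is a countable union of events $G_R$. The same reasoning applies to
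$X\wedge X'$, $Y\vee Y'$, and $Y\wedge Y'$. Consequently, $|D|$ is
$\mathcal G$-measurable, and for any $s,t\in\bR$ so is the event
\[
S:=\{X\wedge X'\leq s<X\vee X',\ \ Y\wedge Y'\leq t<Y\vee Y'\},
\]
on which $D\neq0$. Integrating $1/|D|$ over $S$ against the two measures, we
get $\bP[S\cap\{D>0\}]=\bP[S\cap\{D<0\}]$. Therefore
\begin{align*}
0=\bE[1_S\sgn D]
&=\bE\big[(1_{\{X\leq s\}}-1_{\{X'\leq s\}})
          (1_{\{Y\leq t\}}-1_{\{Y'\leq t\}})\big]\\
&=2\big(\bP[X\leq s,Y\leq t]-F_X(s)F_Y(t)\big).
\end{align*}
As $s$ and $t$ are arbitrary, $X$ and $Y$ are independent.
\end{proof}

\begin{remark}[Arbitrary distributions]
Continuity of the margins served only to pass from correlations on quantile
sets to covariances on rectangles. Suppose that $(X,Y)$ has any law and that
its conditional covariance vanishes on every non-degenerate compact rectangle
of positive probability. Then \eqref{eq:pm} extends to degenerate rectangles by
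bounded convergence, and the proof applies with $I=J=\bR$. This recovers the
bounded-rectangle case of Theorem~1 in \citet{Tar}.
\end{remark}

\begin{thebibliography}{99}
\footnotesize

\bibitem[Billingsley(1995)]{Bil}
Billingsley, P. (1995), \emph{Probability and Measure}, 3rd edn, Wiley.

\bibitem[Fissler and Pohle(2023)]{FP}
Fissler, T. and Pohle, M.-O. (2023), `Generalised covariances and
correlations', arXiv:2307.03594.

\bibitem[Jaworski et~al.(2024)]{JJP}
Jaworski, P., Jelito, D. and Pitera, M. (2024), `A note on the equivalence
between the conditional uncorrelation and the independence of random
variables', \emph{Electronic Journal of Statistics} \textbf{18}(1), 653--673.

\bibitem[Lehmann(1966)]{Leh}
Lehmann, E. L. (1966), `Some concepts of dependence', \emph{The Annals of
Mathematical Statistics} \textbf{37}(5), 1137--1153.

\bibitem[Navarro et~al.(1998)]{NRZ}
Navarro, J., Ruiz, J. and Zoroa, N. (1998), `A unified approach to
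characterization problems using conditional expectations', \emph{Journal of
Statistical Planning and Inference} \textbf{69}(2), 193--207.

\bibitem[P\k{a}czek et~al.(2024)]{PJPW}
P\k{a}czek, K., Jelito, D., Pitera, M. and Wy\l{}oma\'nska, A. (2024),
`Conditional correlation estimation and serial dependence identification',
arXiv:2406.14650.

\bibitem[Serfling(1980)]{Ser}
Serfling, R. J. (1980), \emph{Approximation Theorems of Mathematical
Statistics}, Wiley.

\bibitem[Stigler(1973)]{Sti}
Stigler, S. M. (1973), `The asymptotic distribution of the trimmed mean',
\emph{The Annals of Statistics} \textbf{1}(3), 472--477.

\bibitem[Tar\l{}owski(2024)]{Tar}
Tar\l{}owski, D. (2024), `Conditional uncorrelation equals independence',
arXiv:2406.01849.

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University
Press.

\end{thebibliography}

\end{document}
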